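# Convergence of constrained robust Bayesian optimization from a single well-sampled iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained adversarially robust Bayesian optimization (CARBO) uses noisy evaluations to search for the design with the best worst-case cost subject to worst-case constraints. Kudva, Sorourifar, and Paulson proved that its recommendation converges to a robust global solution with high probability. Their proof bounds cumulative regret by the maximum information gain and then imports growth estimates for that quantity. We give a short proof that uses neither. One iteration with narrow confidence intervals controls every later recommendation, and the pigeonhole principle supplies such an iteration. The algorithm, exploration parameters, and success probability are unchanged, and the covariance functions are arbitrary. We also recover the cumulative regret bound and treat continuous spaces, although the main proof needs neither result.

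**KEYWORDS**
exact penalty functions, Gaussian processes, pigeonhole principle, robust Bayesian optimization

## 1 | INTRODUCTION

An engineering design must usually be fixed before its operating conditions are known. Robust optimization therefore judges a design by its worst-case cost and requires feasibility under every admissible disturbance [1]. When the underlying functions can only be observed through costly, noisy experiments, Gaussian process (GP) confidence bounds can guide the search. Srinivas et al. [2] developed the regret analysis of this approach. It was adapted to min–max problems in Refs. [3,4] and combined with exact penalties in Ref. [5].

The CARBO algorithm of Kudva, Sorourifar, and Paulson [6] joins these developments. Their main result, Theorem 3 of Ref. [6], states that the recommended design converges to the set of constrained robust global solutions with any prescribed probability. After bounding the regret of each iteration, the proof squares and sums these bounds and applies the Cauchy–Schwarz inequality twice. It then relies on two results of Ref. [2]: a bound on summed posterior variances by the maximum information gain (MIG), and kernel-specific growth estimates for the MIG. It also quotes an exact penalty theorem [7]. The unconstrained analysis [3] and later analyses of related methods [8–10] likewise pass through cumulative regret.

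In this article, we show that no summation of regret is needed. CARBO recommends the design with the smallest pessimistic estimate recorded so far, so it suffices to find one good iteration. All but finitely many iterations query only points that have already been measured $n$ times. At such points, the GP predicts at least as well as an average of $n$ measurements. Letting $n$ grow proves the theorem, with the GP posterior formulas as the only quoted result.

The ingredients have precedents. Lemma 1 is the union bound of Ref. [2], and Lemma 2 condenses the optimism–pessimism argument of Refs. [3,6]. Counting visits is standard for finite bandits. The closest examples are Garivier et al. [11] and Huang et al. [12], who study different algorithms, based on sample means, for maximin and monotone payoffs. Shekhar and Javidi [13] bound GP variances by visit counts to analyze a tree-based method without the MIG. Bull [14] uses a single low-variance iteration to analyze noise-free expected improvement. Our contribution is to show that these elementary ideas prove the full CARBO convergence theorem.

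Sections 2 and 3 set out the problem and the algorithm. The convergence proof occupies Sections 4.1 and 4.2, and Section 4.3 recovers the cumulative regret bound. Section 5 treats continuous spaces, and Section 6 concludes.

## 2 | PROBLEM FORMULATION

We consider the problem

$$
\min_{\theta\in\Theta}\ \max_{w\in\mathcal W(\theta)} f(\theta,w)
\quad\text{s.t.}\quad
\max_{w\in\mathcal W(\theta)} g_i(\theta,w)\le 0,\quad i=1,\dots,m, \tag{1}
$$

where $\Theta$ and the sets $\mathcal W(\theta)$ are known, nonempty, and compact. Let $\mathcal F=\{f,g_1,\dots,g_m\}$, and let $\mathcal X\subset\mathbb R^p$ contain every admissible pair $\mathbf x=(\theta,w)$.

**Assumption 1.** *The functions $v\in\mathcal F$ are independent GPs on $\mathcal X$ with known means $\mu_v$ and covariances $k_v$. Querying $v$ at $\mathbf x$ returns $v(\mathbf x)$ plus independent $\mathcal N(0,\lambda_v)$ noise, where $\lambda_v>0$ is known.*

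**Assumption 2.** *The set $\mathcal X$ is finite. We write $N=(m+1)|\mathcal X|$ for the number of pairs $(v,\mathbf x)$.*

This is the setting of Theorems 2 and 3 of Ref. [6], whose exploration parameters depend on $|\mathcal X|$.

Fix a penalty weight $\rho\ge0$. For a family of functions $h=(h_v)_{v\in\mathcal F}$, define

$$
\Phi[h](\theta)=\max_{w\in\mathcal W(\theta)}h_f(\theta,w)+\rho\sum_{i=1}^m\Big(\max_{w\in\mathcal W(\theta)}h_{g_i}(\theta,w)\Big)^+, \tag{2}
$$

where $z^+=\max\{z,0\}$. Inserting the true functions gives the penalized objective $P$, whose infimum over $\Theta$ we denote by $P^\star$. We call $\rho$ *exact* if the minimizers of $P$ are precisely the global solutions of (1).

If (1) has a solution $\theta^\star$, then Assumption 2 gives a finite threshold $\bar\rho$ such that every $\rho\ge\bar\rho$ is exact. Indeed, $P$ equals the worst-case cost on feasible designs, while each of the finitely many infeasible designs has $P(\theta)>P(\theta^\star)$ for all large $\rho$. No constraint qualification is needed.

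## 3 | CONSTRAINED ADVERSARIALLY ROBUST BAYESIAN OPTIMIZATION

### 3.1 | Gaussian process regression

Suppose $v$ has been queried at $\mathbf x_{v,1},\dots,\mathbf x_{v,t}$, with results $y_{v,1},\dots,y_{v,t}$. Put $\mathbf K_{v,t}=[k_v(\mathbf x_{v,i},\mathbf x_{v,j})]_{i,j\le t}$ and $\mathbf k_{v,t}(\mathbf x)=[k_v(\mathbf x_{v,j},\mathbf x)]_{j\le t}$. Given all data from the first $t$ iterations, $v(\mathbf x)$ is Gaussian with mean and variance [15, Chapter 2]

$$
\begin{aligned}
\mu_{v,t}(\mathbf x)&=\mu_v(\mathbf x)+\mathbf k_{v,t}(\mathbf x)^\top(\mathbf K_{v,t}+\lambda_v\mathbf I)^{-1}[y_{v,j}-\mu_v(\mathbf x_{v,j})]_{j\le t},\\
\sigma_{v,t}^2(\mathbf x)&=k_v(\mathbf x,\mathbf x)-\mathbf k_{v,t}(\mathbf x)^\top(\mathbf K_{v,t}+\lambda_v\mathbf I)^{-1}\mathbf k_{v,t}(\mathbf x).
\end{aligned} \tag{3}
$$

These formulas remain valid when queries depend on earlier observations, because the likelihood is the same product of noise densities as for a fixed design.

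Minimizing the quadratic $k_v(\mathbf x,\mathbf x)-2\mathbf c^\top\mathbf k_{v,t}(\mathbf x)+\mathbf c^\top(\mathbf K_{v,t}+\lambda_v\mathbf I)\mathbf c$ gives the familiar least-squares form

$$
\sigma_{v,t}^2(\mathbf x)=\min_{\mathbf c\in\mathbb R^t}\operatorname{Var}\Big(v(\mathbf x)-\sum_{j=1}^t c_j\,y_{v,j}\Big). \tag{4}
$$

Throughout, $\operatorname{Var}$ is computed under the prior with the query points treated as constants. Thus (4) is an algebraic identity for every list of points, however that list was selected.

### 3.2 | Overview of the CARBO algorithm

Given exploration parameters $\beta_t\ge0$, define

$$
\mathrm{LCB}_{v,t-1}=\mu_{v,t-1}-\sqrt{\beta_t}\,\sigma_{v,t-1},\qquad
\mathrm{UCB}_{v,t-1}=\mu_{v,t-1}+\sqrt{\beta_t}\,\sigma_{v,t-1}.
$$

The optimistic and pessimistic estimates of $P$ are

$$
L_t=\Phi[(\mathrm{LCB}_{v,t-1})_{v\in\mathcal F}],\qquad U_t=\Phi[(\mathrm{UCB}_{v,t-1})_{v\in\mathcal F}].
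$$

> **ALGORITHM 1** CARBO [6]
>
> For $t=1,\dots,T$:
>
> 1. Choose $\theta_t\in\operatorname{argmin}_{\theta\in\Theta}L_t(\theta)$.
> 2. For each $v\in\mathcal F$, choose $w_{v,t}\in\operatorname{argmax}_{w\in\mathcal W(\theta_t)}\mathrm{UCB}_{v,t-1}(\theta_t,w)$.
> 3. Query each $v$ at $\mathbf x_{v,t}=(\theta_t,w_{v,t})$ and update (3).
>
> Recommend $\theta_T^r=\theta_{t^\star}$, where $t^\star\in\operatorname{argmin}_{t\le T}U_t(\theta_t)$.

Ties may be broken by any measurable rule based on the available data.

## 4 | THEORETICAL CONVERGENCE GUARANTEES

In this section, Assumptions 1 and 2 hold, $\alpha\in(0,1)$ is fixed, and we use the exploration parameters of Ref. [6]:

$$
\beta_t=2\log\frac{N\pi^2t^2}{6\alpha}. \tag{5}
$$

### 4.1 | Upper bound from a single iteration

**Lemma 1.** (Confidence Bounds) *With probability at least $1-\alpha$,*

$$
|v(\mathbf x)-\mu_{v,t-1}(\mathbf x)|\le\sqrt{\beta_t}\,\sigma_{v,t-1}(\mathbf x)
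\qquad\forall v\in\mathcal F,\ \mathbf x\in\mathcal X,\ t\ge1. \tag{6}
$$

*Proof.* A standard normal variable $Z$ satisfies $\mathrm P\{|Z|>z\}\le e^{-z^2/2}$ for $z\ge0$. Conditional on the past, each inequality in (6) therefore fails with probability at most $e^{-\beta_t/2}$. These bounds sum to $\sum_{t\ge1}Ne^{-\beta_t/2}=\alpha$. ∎

Put $\rho_f=1$ and $\rho_{g_i}=\rho$, and define the *width* of iteration $t$ by

$$
d_t=2\sqrt{\beta_t}\sum_{v\in\mathcal F}\rho_v\,\sigma_{v,t-1}(\mathbf x_{v,t}).
$$

**Lemma 2.** (One Iteration Suffices) *If (6) holds, then for all $t\le T$, both $P(\theta_t)$ and $P(\theta_T^r)$ are at most $P^\star+d_t$.*

*Proof.* By the choice of $w_{v,t}$,

$$
\max_w\mathrm{UCB}_{v,t-1}(\theta_t,w)=\mathrm{UCB}_{v,t-1}(\mathbf x_{v,t})
\le\max_w\mathrm{LCB}_{v,t-1}(\theta_t,w)+2\sqrt{\beta_t}\,\sigma_{v,t-1}(\mathbf x_{v,t}).
$$

The positive part is nondecreasing and 1-Lipschitz, so (2) gives $U_t(\theta_t)\le L_t(\theta_t)+d_t$. Since $\Phi$ is monotone, (6) gives $L_t\le P\le U_t$. As $\theta_t$ minimizes $L_t$,

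$$
P(\theta_t)\le U_t(\theta_t)\le L_t(\theta_t)+d_t\le P^\star+d_t.
$$

Finally, $P(\theta_T^r)\le U_{t^\star}(\theta_{t^\star})\le U_t(\theta_t)$ by the choice of $t^\star$. ∎

### 4.2 | Convergence to a constrained robust global minimum

It remains to find an iteration of small width. This step holds for any sequence of queries.

**Lemma 3.** (Well-Sampled Iterations) *For every integer $n\ge1$, all but at most $nN$ iterations $t$ satisfy*

$$
\sigma_{v,t-1}^2(\mathbf x_{v,t})\le\lambda_v/n\qquad\forall v\in\mathcal F.
$$

*Proof.* For each of the $N$ pairs $(v,\mathbf x)$, mark the first $n$ iterations that query $v$ at $\mathbf x$, or all of them if there are fewer. At most $nN$ iterations are marked. At an unmarked iteration $t$, every $v$ has already been measured at least $n$ times at $\mathbf x_{v,t}$. In (4), give weight $1/n$ to $n$ of these measurements and weight zero to the rest. The function values cancel, leaving an average of $n$ noise terms, which has variance $\lambda_v/n$. ∎

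**Theorem 1.** (Convergence of CARBO) *Fix $\rho\ge0$ and run Algorithm 1 with (5). With probability at least $1-\alpha$, both of the following hold.*

*(i) For all integers $n\ge1$ and $T>nN$,*

$$
P(\theta_T^r)-P^\star\le2\sqrt{\frac{\beta_{nN+1}}{n}}\sum_{v\in\mathcal F}\rho_v\sqrt{\lambda_v}. \tag{7}
$$

*(ii) If $\rho$ is exact, in particular if $\rho\ge\bar\rho$, then $\theta_T^r$ is a global solution of (1) for all sufficiently large $T$.*

*Proof.* Work on the event (6). Some iteration $t\le nN+1$ satisfies the bounds of Lemma 3. Applying Lemma 2 to this iteration gives (7). The right side of (7) tends to zero because $\beta_{nN+1}=O(\log n)$. Since $P$ takes finitely many values, $P(\theta_T^r)=P^\star$ for all large $T$. Exactness gives (ii). ∎

This proves Theorem 3 of Ref. [6], together with an explicit rate that does not depend on the kernels.

The main saving is Lemma 3. On a finite set, the earlier route can avoid spectral estimates by bounding the MIG directly. Even that shortened route needs a log-determinant identity, a comparison of variances with their logarithms, an upper bound on the determinant, and a passage from cumulative to simple regret. Lemma 3 replaces all four steps.

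*Remark 1.* The weight $\rho$ is fixed before the run, whereas feasibility and $\bar\rho$ depend on the sampled functions. We therefore state exactness as a condition within the high-probability event. When $\rho\ge\bar\rho$ is a standing hypothesis, as in Ref. [6], part (ii) gives Equation (26) of that article.

### 4.3 | Upper bound on cumulative penalty-based robust-regret

For completeness, we also recover Theorem 2 of Ref. [6]. Its statement involves the MIG, so here we reproduce the determinant argument of Ref. [2].

**Definition 1.** (Maximum Information Gain) Choose $\zeta_v>0$ with $k_v(\mathbf x,\mathbf x)\le\zeta_v^2$ on $\mathcal X$, and set

$$
\gamma_{v,T}=\sup_{\mathbf x_1,\dots,\mathbf x_T\in\mathcal X}\tfrac12\log\det\big(\mathbf I+\lambda_v^{-1}[k_v(\mathbf x_i,\mathbf x_j)]_{i,j}\big),
\qquad
\tilde\gamma_{v,T}=\frac{8\zeta_v^2\,\gamma_{v,T}}{\log(1+\zeta_v^2/\lambda_v)}.
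$$

**Theorem 2.** (Cumulative Regret) *Fix $\rho\ge0$. On the event (6), and hence with probability at least $1-\alpha$,*

$$
\sum_{t=1}^T\big(P(\theta_t)-P^\star\big)\le\sqrt{T\beta_T}\sum_{v\in\mathcal F}\rho_v\sqrt{\tilde\gamma_{v,T}}\qquad\forall T\ge1. \tag{8}
$$

*Proof.* Fix $v$ and write $s_t=\sigma_{v,t-1}(\mathbf x_{v,t})\le\zeta_v$. With the query points held fixed, $\mathbf K_{v,T}+\lambda_v\mathbf I$ is the Gram matrix of the centered observations. By (4) and independence of the new noise, the squared distance from the $t$th centered observation to the span of its predecessors is $s_t^2+\lambda_v$. A Gram determinant is the product of these squared distances. Concavity of the logarithm therefore gives

$$
\frac{\log(1+\zeta_v^2/\lambda_v)}{\zeta_v^2}\sum_{t=1}^Ts_t^2
\le\sum_{t=1}^T\log(1+s_t^2/\lambda_v)
=\log\det(\mathbf I+\lambda_v^{-1}\mathbf K_{v,T})\le2\gamma_{v,T}.
$$

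By the Cauchy–Schwarz inequality, $2\sum_{t\le T}s_t\le\sqrt{T\tilde\gamma_{v,T}}$. Now sum $P(\theta_t)-P^\star\le d_t$ and use $\beta_t\le\beta_T$. ∎

*Remark 2.* Regret in Ref. [6] is measured from the optimal value of (1). This value is at least $P^\star$ for every $\rho\ge0$, so (8) bounds that regret too. Under the normalization $\zeta_v=1$ inherited from Ref. [2], the double sum $\Psi_T(\rho)$ of Ref. [6] equals $(\sum_v\rho_v\sqrt{\tilde\gamma_{v,T}})^2$, and the bounds coincide. We place the logarithm in the denominator of $\tilde\gamma_{v,T}$, as the proof in Ref. [6] does. We also allow repeated points in the MIG, which would otherwise be undefined for $T>|\mathcal X|$.

## 5 | EXTENSION TO CONTINUOUS SPACES

Section 5.1 of Ref. [6] indicates, without proof, an extension based on the discretization of Ref. [2]. That discretization leaves an additive error in the confidence bounds. This matters for Algorithm 1, because a design whose cost is underestimated once could be recommended forever. We remove the additive error and then repeat the counting argument with small cells in place of points.

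**Assumption 3.** *The set $\mathcal X\subset[0,r]^p$ is compact and convex, and the optimization problems in Algorithm 1 have measurably selected solutions. Each $v$ has constant prior variance $\zeta_v^2>0$, as with the Matérn kernels of Ref. [6]. Its sample paths are continuously differentiable and, for some $a\ge1$ and $b>0$,*

$$
\mathrm P\Big\{\sup_{\mathcal X}|\partial v/\partial x_i|>z\Big\}\le ae^{-(z/b)^2}\qquad\forall z>0,\ i=1,\dots,p.
$$

The exploration parameters proposed in Ref. [6] are

$$
\beta_t=2\log\frac{2(m+1)\pi^2t^2}{3\alpha}+2p\log\tau_t,\qquad
\tau_t=t^2pbr\sqrt{\log(4pa/\alpha)}. \tag{9}
$$

Assumption 3 remains true when $b$ is increased. Some lower bound on $b$ is necessary, since $\beta_1<0$ for small $b$.

**Theorem 3.** (Continuous Spaces) *Let Assumptions 1 and 3 hold, fix $\rho\ge0$, and use (9). For every sufficiently large $b$, with probability at least $1-\alpha$, the bound (8) holds and $P(\theta_T^r)\to P^\star$. If also $\rho$ is exact and $P$ is lower semicontinuous, then on the same event the distance from $\theta_T^r$ to the solution set of (1) tends to zero.*

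The threshold for $b$ is deterministic. The semicontinuity condition holds, for example, when $\mathcal W$ does not depend on $\theta$. Transferring bounds from a grid by continuity follows Refs. [2,16]. A variance lower bound like (11) appears in Ref. [17], and Ref. [18] uses a uniform confidence band for large $t$. We prove the versions needed here.

*Proof.* Steps 1–3 establish (6), and Step 4 replaces Lemma 3.

*Step 1: Lipschitz bounds.* Let $\Lambda=\max_{v,i}\sup_{\mathcal X}|\partial v/\partial x_i|$. Then $\mathbb E\Lambda^2<\infty$, and every $v$ is $\Lambda$-Lipschitz in the 1-norm. Let $M_t$ be the conditional expectation of $\Lambda^2$ after $t$ iterations. The posterior $L^2$ norm of $v(\mathbf x)-v(\mathbf x')$ is at most $\sqrt{M_t}\,\|\mathbf x-\mathbf x'\|_1$. Hence both $\mu_{v,t}$ and $\sigma_{v,t}$ are $\sqrt{M_t}$-Lipschitz.

Fix $\ell>0$, independent of $b$, with $\ell^2\ge4\mathbb E\Lambda^2/\alpha$. Markov's inequality gives $\mathrm P\{\Lambda>\ell\}\le\alpha/4$. Doob's maximal inequality for nonnegative martingales gives $\mathrm P\{\sup_tM_t>\ell^2\}\le\mathbb EM_0/\ell^2\le\alpha/4$. Thus, with probability at least $1-\alpha/2$, all the functions $v$, $\mu_{v,t}$, and $\sigma_{v,t}$ are $\ell$-Lipschitz.

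*Step 2: A grid.* Take $b$ large enough that $\tau_t\ge1$ and $\beta_t\ge4$ for all $t$. Divide $[0,r]^p$ into $\lfloor\tau_t\rfloor^p$ equal cubes, and select a point of $\mathcal X$ in each cube that meets $\mathcal X$. Every point of $\mathcal X$ lies within $\delta_t=2pr/\tau_t$ of a selected point. As in Lemma 1, the inequalities $|v-\mu_{v,t-1}|\le\sqrt{\beta_t-1}\,\sigma_{v,t-1}$ hold at all selected points, for all $v$ and $t$, except with probability at most

$$
\sum_{t\ge1}(m+1)\tau_t^pe^{(1-\beta_t)/2}=\sqrt e\,\alpha/4<\alpha/2.
$$

Combine this with Step 1 and $2+\sqrt{\beta_t-1}\le2\sqrt{\beta_t}$. With probability at least $1-\alpha$, for all $v$ and $t$,

$$
|v-\mu_{v,t-1}|\le\sqrt{\beta_t-1}\,\sigma_{v,t-1}+2\sqrt{\beta_t}\,\ell\delta_t\quad\text{on }\mathcal X. \tag{10}
$$

*Step 3: Absorbing the grid error.* For $\mathbf c\in\mathbb R^{t-1}$, let $A=\operatorname{Var}(v(\mathbf x)-\sum_jc_jv(\mathbf x_{v,j}))^{1/2}$. The triangle and Cauchy–Schwarz inequalities give

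$$
\zeta_v\le A+\zeta_v\|\mathbf c\|_1\le\big(A^2+\lambda_v\|\mathbf c\|_2^2\big)^{1/2}\big(1+t\zeta_v^2/\lambda_v\big)^{1/2}.
$$

Minimizing over $\mathbf c$ and using (4), we obtain

$$
\sigma_{v,t-1}^2(\mathbf x)\ge(\zeta_v^{-2}+t/\lambda_v)^{-1}. \tag{11}
$$

By (9), $\sqrt t\,\beta_t\delta_t=O(\log(bt)/(bt^{3/2}))$, which tends to zero uniformly in $t$ as $b\to\infty$. For large $b$, (11) therefore gives $4\ell\beta_t\delta_t\le\sigma_{v,t-1}(\mathbf x)$ for all $v$, $\mathbf x$, and $t$. Since $\sqrt{\beta_t}-\sqrt{\beta_t-1}\ge1/(2\sqrt{\beta_t})$, (10) implies (6). The proofs of Lemma 2 and Theorem 2 do not use finiteness, so their conclusions follow.

*Step 4: Counting.* Partition $[0,r]^p$ into $n^p$ equal cells. For each function and each cell, mark the first $n$ iterations that query the function in that cell. Some iteration $t\le(m+1)n^{p+1}+1$ is unmarked. Averaging $n$ earlier measurements from the same cell in (4) gives

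$$
\sigma_{v,t-1}^2(\mathbf x_{v,t})\le(pr/n)^2\,\mathbb E\Lambda^2+\lambda_v/n\qquad\forall v\in\mathcal F.
$$

At this iteration, $d_t=O(\sqrt{\log n/n})$. Lemma 2 now yields $P(\theta_T^r)\to P^\star$. If $P$ is lower semicontinuous, every limit point of $\theta_T^r$ minimizes $P$. Exactness and compactness of $\Theta$ give the last claim. ∎

*Remark 3.* For any admissible $b$ with $\beta_1\ge0$, the conditions used in Steps 2 and 3 hold from some deterministic iteration $t_0$ onward. The same proof then gives Theorem 3 if iterations before $t_0$ are omitted from the regret sum and from the recommendation rule. We do not claim convergence of the unmodified rule for small $b$. This qualification concerns only continuous spaces.

## 6 | CONCLUSIONS AND FUTURE WORK

The convergence of CARBO follows from three facts. The confidence bounds hold simultaneously, any one iteration bounds the error of all later recommendations, and repeated measurements force some iteration to be narrow. Information gain is needed only for the cumulative regret bound, which can be sharper than (7) when $\mathcal X$ is large and the functions are strongly correlated. A natural next question is whether the same argument applies when the GP hyperparameters are estimated during the run.
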